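\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
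\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dS}{\mathscr{S}}
\newcommand{\cov}[2]{\langle #1,#2\rangle}

\title{A short proof of the minimal innovation form theorem for\\
stationary linear switched systems with i.i.d.\ switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rouphael, Mejari, Petreczky and Belkoura studied stationary, mean-square stable
linear switched systems driven by i.i.d.\ switching, a white input, and a white
noise uncorrelated with the input. Suppose that an output has such a realization
and that its innovation covariance is nonsingular. Their main theorem says that
minimality is equivalent to reachability and observability, that minimal
realizations in innovation form exist and are unique up to isomorphism, and that
a Riccati recursion produces one from any minimal realization of the covariances.
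We give a short self-contained proof of the whole theorem, including convergence
of the recursion. The proof uses only linear algebra and orthogonal projections.
We also correct three slips in the printed definitions and show why each
correction is needed.
\end{abstract}

\section{Introduction}
This note concerns \emph{stochastic linear switched systems (LSSs)}
\begin{equation}\label{eq:lss}
\cS\ \left\{\begin{aligned}
\xb(t+1)&=A_{\btheta(t)}\xb(t)+B_{\btheta(t)}\ub(t)+K_{\btheta(t)}\vb(t),\\
\yb(t)&=C\xb(t)+D\ub(t)+F\vb(t),\qquad t\in\mathbb Z.
\end{aligned}\right.
\end{equation}
The state $\xb$, input $\ub$, noise $\vb$ and output $\yb$ are real vector
processes, and the switching process $\btheta$ is i.i.d.\ on a finite set
$\Sigma$. Such a system is a \emph{realization} of $(\yb,\ub,\btheta)$. Its
\emph{dimension} is the number of components of $\xb$, which may be zero.

\medskip\noindent\textbf{Motivation and context:}
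A triple $(\yb,\ub,\btheta)$ has many realizations, so identification needs a
class of models in which the data determine the matrices up to a change of
basis. For time-invariant systems, the minimal realizations in innovation form
are such a class \cite{LP}. Rouphael, Mejari, Petreczky and Belkoura
\cite[Theorem 1]{RMPB} extended this fact to stationary LSSs with a white input
and an output of full rank. They also characterized minimality and showed how to
compute the innovation form from covariances.

\medskip\noindent\textbf{Contribution:}
We give a simpler proof of all four parts of that theorem, restated as
Theorem~\ref{thm:main}. The setting is that of \cite{RMPB}, with the corrections
explained in Remarks~\ref{rem:def} and~\ref{rem:ric}. The proof rests on three
observations.
\textbf{(1)} Delaying a process and multiplying it by a normalized mode indicator
is an isometry of a Hilbert space whose elements are whole processes. Everything
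constructed in this space is automatically stationary.
\textbf{(2)} Given a minimal deterministic realization of the covariances, one
matrix $T$ maps the state of an arbitrary stochastic realization to a process
whose covariances with the past are expressed in the minimal matrices.
\textbf{(3)} The projections of $T\xb$ on the last $k$ steps of the past obey a
Kalman filter equation, \eqref{eq:filter} below. This one equation yields the
Riccati recursion, and its limit is the required innovation form.

\medskip\noindent\textbf{Related work:}
The only other proof of the full theorem known to us is the one in \cite{RMPB}.
It expands the state in a series, realizes the input-driven and noise-driven
parts of $\yb$ separately, and then joins the two realizations. It uses two main
lemmas and twelve auxiliary ones. It also imports from the realization theory of
Petreczky and Vidal \cite{PV} the covariance formulas, the stability of minimal
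representations, the innovation form of the noise-driven part, and the
convergence and uniqueness of the gain. The present proof needs no series
expansion, no separate realizations and no result of \cite{RMPB,PV}.

The individual tools are not new. The splitting $\yb=\yb^d+\yb^s$ for such
systems comes from \cite{MP,GLSS}, and \cite{GLSS} proves existence of an
innovation form, with sufficient conditions for minimality and uniqueness. The
reduction of minimality to a deterministic problem is that of \cite{RMPB,PV}.
Obtaining a Riccati recursion by projecting on a growing past is classical for
linear systems \cite{Faurre,LP,VODM}, and projection on a past indexed by words
is the basis of \cite{PV}. Shift operators were applied to bilinear systems by
Frazho \cite{Frazho80,Frazho86}; for isometric dilations on free semigroups see
Popescu \cite{Popescu}. Lemma~\ref{lem:det} is standard deterministic theory
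\cite{Sontag,PBS}, proved here by the Ho--Kalman factorization. That
factorization is also used in \cite{PORD} to show that minimal realizations
inherit stability. What this note adds is the arrangement of these tools into a
direct proof.

\section{Technical preliminaries}
\noindent\textbf{Probability and switching:}
All processes are indexed by $\mathbb Z$, and almost surely equal random
variables are identified. We write $p_\sigma>0$ for the probability that
$\btheta(t)=\sigma$, and $\chi$ for the indicator of an event.

\medskip\noindent\textbf{Words and matrices:}
Let $\Sigma^*$ be the set of finite words over $\Sigma$, let $\epsilon$ be the
empty word, and put $\Sigma^+=\Sigma^*\setminus\{\epsilon\}$. For a word
$w=\sigma_1\cdots\sigma_k$ of length $|w|=k$, set
$A_w=A_{\sigma_k}\cdots A_{\sigma_1}$, with $A_\epsilon=I$. The same convention
applies to any family of matrices or operators. A square matrix is \emph{Schur}
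if its spectral radius is less than one, that is, if its powers tend to zero.

\medskip\noindent\textbf{Shifts and stationary processes:}
For a process $\fb$ and $\sigma\in\Sigma$ define
\[
(Z_\sigma\fb)(t)=p_\sigma^{-1/2}\,\chi(\btheta(t-1)=\sigma)\,\fb(t-1).
\]
Then $Z_{w\sigma}=Z_\sigma Z_w$, and $Z_w\fb$ is the process called
$\mathbf z^{\fb}_w$ in \cite{RMPB}. We write $\cov{\fb}{\gb}=E[\fb(t)\gb(t)^T]$
whenever this matrix is independent of $t$, and $\fb\perp\gb$ if it is zero.

\begin{Definition}[\cite{PV,RMPB}]\label{def:zm}
A process $\qb$ is \emph{zero mean wide sense stationary with respect to
$\btheta$ (ZMWSSI)} if
\begin{enumerate}
\item[(i)] for each $t$, the family $\{\btheta(k)\}_{k\ge t}$ is independent of
the $\sigma$-algebra $\mathcal F_t$ generated by $\{\qb(k)\}_{k\le t}$ and
$\{\btheta(k)\}_{k<t}$;
\item[(ii)] the variables $(Z_w\qb)(t)$, $w\in\Sigma^*$, are square integrable
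with mean zero, and their covariances and cross-covariances do not depend on $t$.
\end{enumerate}
\end{Definition}
In \cite{RMPB}, (i) is phrased as conditional independence of
$\{\qb(k)\}_{k\le t}$ and $\{\btheta(k)\}_{k\ge t}$ given $\{\btheta(k)\}_{k<t}$.
This is equivalent, because the past and the future of $\btheta$ are independent.

The \emph{span} of a family of vector processes means the linear span of their
scalar components. Projections and membership in a subspace are likewise
understood componentwise. For a ZMWSSI process $\qb$, let $\cH_0$ be the span of
$\{Z_w\qb\}_{w\in\Sigma^*}$. The \emph{space generated by $\qb$} is the set $\cH$
of scalar processes $\fb$ for which there is a sequence $\fb_j\in\cH_0$ with
$\fb_j(t)\to\fb(t)$ in mean square for every $t$.

\begin{Lemma}\label{lem:shift}
$\cH$ is a Hilbert space under $\cov{\cdot}{\cdot}$. Each $Z_\sigma$ maps $\cH$
into itself, and
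\begin{equation}\label{eq:iso}
\cov{Z_\sigma\fb}{Z_\tau\gb}=
\begin{cases}\cov{\fb}{\gb},&\sigma=\tau,\\ 0,&\sigma\ne\tau,\end{cases}
\qquad \fb,\gb\in\cH.
\end{equation}
Every vector process with components in $\cH$ is ZMWSSI.
\end{Lemma}
All proofs are in the Appendix.

\section{Stationary LSSs}
In terms of the shifts, \eqref{eq:lss} reads
\begin{equation}\label{eq:state}
\xb=\sum_{\sigma\in\Sigma}\sqrt{p_\sigma}\,
Z_\sigma(A_\sigma\xb+B_\sigma\ub+K_\sigma\vb),\qquad \yb=C\xb+D\ub+F\vb.
\end{equation}

\begin{Definition}[Stationary LSS]\label{def:slss}
Put $\bomega=[\vb^T\ \ub^T]^T$. The system \eqref{eq:lss} is a \emph{stationary
LSS (sLSS)} if
\begin{enumerate}
\item $[\xb^T\ \bomega^T]^T$ is ZMWSSI;
\item $\bomega\perp Z_w\xb$ and $\bomega\perp Z_w\bomega$ for all $w\in\Sigma^+$;
\item $\xb,\ub,\vb$ are mutually orthogonal, and $Q_{\ub}=\cov{\ub}{\ub}$ and
$\cov{\vb}{\vb}$ are nonsingular;
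\item $\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$ is Schur.
\end{enumerate}
We write $\cS=(\{A_\sigma,B_\sigma,K_\sigma\}_\sigma,C,D,F,\vb)$, leaving the
state implicit.
\end{Definition}

In \cite{RMPB}, $\bomega$ is required to be a \emph{white noise}: the
$Z_w\bomega$, $w\in\Sigma^+$, are pairwise orthogonal and have nonsingular
covariances. Cancelling common last letters by \eqref{eq:iso} shows that this
means exactly that $\cov{\bomega}{\bomega}$ is nonsingular and
$\bomega\perp Z_w\bomega$ for $w\in\Sigma^+$. Similarly, the matrices
$T^{\fb,\gb}_{\sigma,\sigma}=\cov{Z_\sigma\fb}{Z_\sigma\gb}$ of \cite{RMPB} are
just $\cov{\fb}{\gb}$.

\begin{Remark}[Relationship with {\cite[Definition 3]{RMPB}}]\label{rem:def}
Definition~\ref{def:slss} is the definition used in the proofs of \cite{RMPB}.
It differs from the printed one in two places.

First, the printed condition is $\xb\perp Z_w\bomega$ instead of
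$\bomega\perp Z_w\xb$. Since
$\cov{\xb}{Z_\sigma\bomega}=\sqrt{p_\sigma}\,[K_\sigma\ B_\sigma]
\cov{\bomega}{\bomega}$, it would force $B_\sigma=0$ and $K_\sigma=0$. The text
after that definition gives the intended meaning, orthogonality of the state to
future noise.

Second, $\vb\perp\ub$ is not printed, although it is invoked in the appendix of
\cite{RMPB} and is part of \cite[Definition 5]{MP}. It cannot be dropped. Take one
mode and independent standard Gaussian white noises $\ub,\mathbf a,\mathbf b$.
Let $\vb=[\ub+\mathbf a,\ \mathbf b]^T$, $\xb(t+1)=\vb_1(t)-\ub(t)$ and
$\yb=\xb+\vb_2$. Here $B=-1$ and $C=1$, so the system is reachable and observable
in the sense defined below. But $\yb(t)=\mathbf a(t-1)+\mathbf b(t)$ is white and
independent of $\ub$, so it has a realization of dimension zero.
\end{Remark}

\section{Minimal sLSSs in innovation form}
We first state the deterministic facts that we need, then pass between stochastic
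and deterministic systems in both directions, and finally state the theorem.

\subsection{Deterministic realizations}
A \emph{deterministic LSS (dLSS)} of dimension $n$ is a tuple
$\dS=(\{\cA_\sigma,\cB_\sigma\}_\sigma,\cC,\cD)$ of matrices of compatible sizes,
with $\cA_\sigma\in\mathbb R^{n\times n}$. It \emph{realizes} the \emph{Markov
function} $M$ given by
\[
M(\epsilon)=\cD,\qquad M(\sigma w)=\cC\cA_w\cB_\sigma
\quad(\sigma\in\Sigma,\ w\in\Sigma^*).
\]
It is \emph{minimal} if no realization of $M$ has smaller dimension. It is
\emph{reachable} (span-reachable from zero) if the columns of the matrices
$\cA_w\cB_\sigma$ span $\mathbb R^n$, and \emph{observable} if
$\bigcap_{w\in\Sigma^*}\ker\cC\cA_w=\{0\}$.

\begin{Lemma}\label{lem:det}
A dLSS is minimal if and only if it is reachable and observable. If $\dS$ and
$\hat{\dS}$ realize the same Markov function and $\hat{\dS}$ is minimal, there
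are matrices $T,J$ such that
\begin{equation}\label{eq:TJ}
\hat{\cA}_w=T\cA_wJ,\qquad \hat{\cA}_w\hat{\cB}_\sigma=T\cA_w\cB_\sigma,\qquad
\hat{\cC}=\cC J\qquad(\sigma\in\Sigma,\ w\in\Sigma^*).
\end{equation}
If $\sum_\sigma\cA_\sigma\otimes\cA_\sigma$ is Schur, then so is
$\sum_\sigma\hat{\cA}_\sigma\otimes\hat{\cA}_\sigma$. If $\dS$ is also minimal,
then $J=T^{-1}$.
\end{Lemma}

\subsection{From sLSSs to dLSSs and back}
Fix an sLSS realization $\cS$ of $(\yb,\ub,\btheta)$, and let $\cH$ be the space
generated by $[\xb^T\ \bomega^T]^T$. Define the subspaces
\[
\cU=\overline{\operatorname{span}}\{Z_w\ub: w\in\Sigma^*\},\qquad
\cV=\overline{\operatorname{span}}\{\ub,\,Z_w\ub,\,Z_w\yb: w\in\Sigma^+\}.
\]
For $\fb\in\cH$, let $\fb^d$ be its orthogonal projection on $\cU$, and put
$\fb^s=\fb-\fb^d$. The \emph{innovation} $\eb$, written $\eb^s$ in \cite{RMPB},
is $\yb$ minus its projection on $\cV$. The output has \emph{full rank} if
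$\cov{\eb}{\eb}$ is nonsingular.

Evaluation $\fb\mapsto\fb(t)$ is an isometry, so these projections agree with the
projections at each fixed time used in \cite{RMPB}. In particular, $\yb^d$,
$\yb^s$ and $\eb$ do not depend on $\cS$. Neither does the Markov function
\[
M_{\yb,\ub}(w)=\begin{cases}
\big[\cov{\yb^d}{Z_w\ub}Q_{\ub}^{-1}\quad \cov{\yb^s}{Z_w\yb^s}\big],
 & w\in\Sigma^+,\\[3pt]
\big[\cov{\yb^d}{\ub}Q_{\ub}^{-1}\quad I\big], & w=\epsilon.
\end{cases}
\]
The \emph{dLSS associated with $\cS$} is
$\dS_{\cS}=(\{\cA_\sigma,\cB_\sigma\}_\sigma,C,[D\ I])$, where
\begin{equation}\label{eq:assoc}
\cA_\sigma=\sqrt{p_\sigma}\,A_\sigma,\qquad
\cB_\sigma=\sqrt{p_\sigma}\,\big[B_\sigma\quad
A_\sigma\cov{\xb^s}{\xb^s}C^T+K_\sigma\cov{\vb}{\vb}F^T\big].
\end{equation}
To treat the two block columns together, put
$\rb=\begin{bmatrix}Q_{\ub}^{-1}\ub\\ \yb^s\end{bmatrix}$.

\begin{Lemma}\label{lem:cov}
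Let $\cS$ be an sLSS realization of $(\yb,\ub,\btheta)$, and let
$\sigma\in\Sigma$, $w\in\Sigma^*$.
\begin{enumerate}
\item[(a)] For all $\fb\in\cH$, $\bomega\perp Z_\sigma\fb$ and
$(Z_\sigma\fb)^s=Z_\sigma\fb^s$.
\item[(b)] $\dS_{\cS}$ realizes $M_{\yb,\ub}$, and
\begin{gather}
\cov{\xb}{Z_{\sigma w}\rb}=\cA_w\cB_\sigma,\qquad
\cov{\yb}{Z_{\sigma w}\rb}=M_{\yb,\ub}(\sigma w),\label{eq:covr}\\
\cov{\yb}{Z_{\sigma w}\vb}=\sqrt{p_\sigma}\,C\cA_wK_\sigma\cov{\vb}{\vb}.
\label{eq:covv}
\end{gather}
\end{enumerate}
\end{Lemma}

In the other direction, let
$\dS=(\{\hat A_\sigma,[\hat B_\sigma\ \hat G_\sigma]\}_\sigma,\hat C,[\hat D\ I])$
be a minimal realization of $M_{\yb,\ub}$. Starting from $P_0=0$, consider the
Riccati recursion
\begin{subequations}\label{eq:ric}
\begin{align}
Q_k&=\cov{\yb^s}{\yb^s}-\hat CP_k\hat C^T,\label{eq:ricQ}\\
L_{\sigma,k}&=(\hat G_\sigma-\hat A_\sigma P_k\hat C^T)Q_k^{-1},\label{eq:ricL}\\
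P_{k+1}&=\sum_{\sigma\in\Sigma}\big(\hat A_\sigma P_k\hat A_\sigma^T
+L_{\sigma,k}Q_kL_{\sigma,k}^T\big).\label{eq:ricP}
\end{align}
\end{subequations}
With $L_\sigma=\lim_{k\to\infty}L_{\sigma,k}$, the \emph{sLSS associated with
$\dS$} is
\[
\cS_{\dS}=\big(\{p_\sigma^{-1/2}\hat A_\sigma,\ p_\sigma^{-1/2}\hat B_\sigma,\
p_\sigma^{-1/2}L_\sigma\}_\sigma,\ \hat C,\ \hat D,\ I,\ \eb\big).
\]

\begin{Lemma}\label{lem:filter}
Suppose that $(\yb,\ub,\btheta)$ has an sLSS realization, $\yb$ has full rank,
and $\dS$ is a minimal realization of $M_{\yb,\ub}$. Then every $Q_k$ is
invertible, the recursion \eqref{eq:ric} converges, $Q_k\to\cov{\eb}{\eb}$, and
$\cS_{\dS}$ is an sLSS realization of $(\yb,\ub,\btheta)$.
\end{Lemma}

\begin{Remark}[Relationship with {\cite[eq.~(18)]{RMPB}}]\label{rem:ric}
The iterates of \cite{RMPB} correspond to $\hat P_\sigma^k=p_\sigma P_k$,
$\hat Q_\sigma^k=p_\sigma Q_k$ and $\hat K_\sigma^k=p_\sigma^{-1/2}L_{\sigma,k}$.
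In these variables \eqref{eq:ricQ} and \eqref{eq:ricL} are the printed formulas,
and \eqref{eq:ricP} becomes
\[
\hat P_\sigma^{k+1}=p_\sigma\sum_{\tau\in\Sigma}
\Big(p_\tau^{-1}\hat A_\tau\hat P_\tau^k\hat A_\tau^T
+\hat K_\tau^k\hat Q_\tau^k(\hat K_\tau^k)^T\Big).
\]
In \cite{RMPB} the factor $p_\tau^{-1}$ stands outside the parenthesis, which must
be a misprint. Indeed, take $p_1=p_2=\frac12$ and
$\yb(t)=\vb(t)+\frac12\vb(t-1)$, where $\vb$ is a standard Gaussian white noise
independent of $(\ub,\btheta)$. Then $\cov{\yb^s}{\yb^s}=\frac54$, and we may take
$\hat A_\sigma=0$, $\hat C=1$, $\hat G_\sigma=\frac12\sqrt{p_\sigma}$. The printed
recursion gives $\hat K_\sigma^{k+1}(\frac54-\hat K_\sigma^k)=\frac12$, which has
no real fixed point and so cannot converge.
\end{Remark}

\subsection{The main theorem}
An sLSS realization of $(\yb,\ub,\btheta)$ is \emph{minimal} if no other has
smaller dimension. It is \emph{reachable}, or \emph{observable}, if its
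associated dLSS is. It is in \emph{innovation form} if $\vb=\eb$ and $F=I$. Two
realizations $\cS,\tilde{\cS}$ in innovation form are \emph{isomorphic} if, for
some invertible $T$ and all $\sigma\in\Sigma$,
\begin{equation}\label{eq:isom}
\tilde A_\sigma=TA_\sigma T^{-1},\quad \tilde B_\sigma=TB_\sigma,\quad
\tilde C=CT^{-1},\quad \tilde D=D,\quad \tilde K_\sigma=TK_\sigma.
\end{equation}

\begin{Theorem}[{\cite[Theorem 1]{RMPB}}]\label{thm:main}
Let $(\yb,\ub,\btheta)$ admit an sLSS realization, and let $\yb$ have full rank.
\begin{enumerate}
\item The minimal sLSS realizations of $(\yb,\ub,\btheta)$ are exactly those that
are reachable and observable.
\item For every minimal dLSS realization $\dS$ of $M_{\yb,\ub}$, the system
$\cS_{\dS}$ is well defined and is a minimal sLSS realization of
$(\yb,\ub,\btheta)$ in innovation form.
\item $(\yb,\ub,\btheta)$ has a minimal sLSS realization in innovation form.
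\item All its minimal sLSS realizations in innovation form are isomorphic.
\end{enumerate}
\end{Theorem}
Parts 1--3 follow from Lemmas~\ref{lem:det}--\ref{lem:filter} by comparing
dimensions. For part 4, the gain is read off from \eqref{eq:covv}.

\section{Conclusion}
For stationary LSSs with i.i.d.\ switching, a white input uncorrelated with the
noise, and an output of full rank, the minimal innovation form is obtained by
projecting a linear image of the state of any realization on the past. Switching
enters the argument only through the relation \eqref{eq:iso}. Once that relation
is available, the proof is no longer than for a single mode.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:shift}}
By Definition~\ref{def:zm}(ii), $E[\fb(t)\gb(t)]$ is independent of $t$ for
$\fb,\gb\in\cH_0$. Hence a sequence in $\cH_0$ that is Cauchy at one time is
Cauchy at all times, and $\cH$ is the completion of $\cH_0$. Each $Z_\sigma$
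preserves $\cH_0$ and mean-square limits, so it preserves $\cH$.

For $\fb\in\cH$, the variable $\fb(t)$ has mean zero and is
$\mathcal F_t$-measurable, since both properties pass to limits. As $\btheta(t)$
is independent of $\mathcal F_t$,
\[
E[\chi(\btheta(t)=\sigma)\fb(t)\gb(t)]=p_\sigma\cov{\fb}{\gb},
\qquad \fb,\gb\in\cH.
\]
Indicators of distinct modes have product zero, so \eqref{eq:iso} follows.
Finally, a process with components in $\cH$ satisfies (i) because its values up
to time $t$ are $\mathcal F_t$-measurable. It satisfies (ii) because all its
shifts lie in $\cH$. \qed

\subsection{Proof of Lemma~\ref{lem:det}}
The span of the columns of all $\cA_w\cB_\sigma$ and the subspace
$\bigcap_w\ker\cC\cA_w$ are invariant under every $\cA_\sigma$. Restricting to the
first, or passing to the quotient by the second, preserves the Markov function.
So a minimal dLSS is reachable and observable.

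Now let $\hat{\dS}$ be reachable and observable, and let $\dS$ have the same
Markov function. Let $O$ be the block column of the $\cC\cA_w$, and $R$ the block
row of the $\cA_w\cB_\sigma$, over $|w|\le N$ and $\sigma\in\Sigma$. Define
$\hat O,\hat R$ in the same way. For large $N$, $\hat O$ has a left inverse
$\hat O^+$ and $\hat R$ has a right inverse $\hat R^+$. Equality of the Markov
functions gives, block by block and for all $w\in\Sigma^*$,
\[
\hat O\hat{\cA}_w\hat R=O\cA_wR,\qquad
\hat O\hat{\cA}_w\hat{\cB}_\sigma=O\cA_w\cB_\sigma,\qquad
\hat{\cC}\hat R=\cC R.
\]
Thus \eqref{eq:TJ} holds with $T=\hat O^+O$ and $J=R\hat R^+$. Taking
$w=\epsilon$ gives $TJ=I$, so $\dim\hat{\dS}\le\dim\dS$. Hence $\hat{\dS}$ is
minimal, and $J=T^{-1}$ when the dimensions agree. The Schur property is
inherited because
\[
\Big(\sum_\sigma\hat{\cA}_\sigma\otimes\hat{\cA}_\sigma\Big)^k
=\sum_{|w|=k}\hat{\cA}_w\otimes\hat{\cA}_w
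=(T\otimes T)\Big(\sum_\sigma\cA_\sigma\otimes\cA_\sigma\Big)^k(J\otimes J)
\]
for every $k$. \qed

\subsection{Proof of Lemma~\ref{lem:cov}}
(a) Condition 2 of Definition~\ref{def:slss} gives $\bomega\perp Z_\sigma\fb$ for
$\fb\in\cH_0$, and hence for $\fb\in\cH$ by continuity. Clearly
$Z_\sigma\cU\subseteq\cU$. If $\fb\perp\cU$, then $Z_\sigma\fb$ is orthogonal to
$\ub$, as just shown, and to each $Z_\tau Z_w\ub$ by \eqref{eq:iso}. So
$Z_\sigma$ preserves both $\cU$ and $\cU^\perp$, and therefore commutes with
$\fb\mapsto\fb^s$.

(b) For $\gb\in\cH$, \eqref{eq:iso} and \eqref{eq:state} give
\begin{equation}\label{eq:one}
\cov{\xb}{Z_\sigma\gb}
=\sqrt{p_\sigma}\,\cov{A_\sigma\xb+B_\sigma\ub+K_\sigma\vb}{\gb}.
\end{equation}
When $\gb$ is itself a shift, the terms in $\ub$ and $\vb$ vanish by (a).
Induction on $|w|$ and the output equation then give
\begin{equation}\label{eq:many}
\cov{\xb}{Z_{\sigma w}\gb}=\cA_w\cov{\xb}{Z_\sigma\gb},\qquad
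\cov{\yb}{Z_{\sigma w}\gb}=C\cA_w\cov{\xb}{Z_\sigma\gb}.
\end{equation}
Recall that $\xb,\ub,\vb$ are mutually orthogonal. Taking $\gb=\vb$ proves
\eqref{eq:covv}. By (a) we also have $\vb\perp\cU$, so $\vb\perp\xb^s$ and
$\yb^s=C\xb^s+F\vb$. Hence \eqref{eq:one} with $\gb=\rb$ gives
$\cov{\xb}{Z_\sigma\rb}=\cB_\sigma$, and the first formula of \eqref{eq:covr}
follows. The second holds because $Z_{\sigma w}\ub\in\cU$ and
$Z_{\sigma w}\yb^s\perp\cU$. By \eqref{eq:many},
$M_{\yb,\ub}(\sigma w)=C\cA_w\cB_\sigma$. Finally,
$\cov{\yb^d}{\ub}=\cov{\yb}{\ub}=DQ_{\ub}$, so $M_{\yb,\ub}(\epsilon)=[D\ I]$.
\qed

\subsection{Proof of Lemma~\ref{lem:filter}}
Take any sLSS realization $\cS$ and work in its space $\cH$. Apply
Lemma~\ref{lem:det} to $\dS_{\cS}$ and the minimal system $\dS$. It shows that
$\sum_\sigma\hat A_\sigma\otimes\hat A_\sigma$ is Schur, and it provides a matrix
$T$. Put $\bxi=T\xb$. By \eqref{eq:TJ} and \eqref{eq:covr},
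\begin{equation}\label{eq:xi}
\cov{\bxi}{Z_{\sigma w}\rb}=\hat A_w[\hat B_\sigma\ \hat G_\sigma],\qquad
\cov{\yb}{Z_{\sigma w}\rb}=\hat C\cov{\bxi}{Z_{\sigma w}\rb}
\qquad(\sigma\in\Sigma,\ w\in\Sigma^*).
\end{equation}

\medskip\noindent\textbf{Step 1: projections on the past.}
For $0\le k\le\infty$, let $\Pi_k$ be the orthogonal projection on
\[
\cP_k=\overline{\operatorname{span}}\{Z_w\rb: w\in\Sigma^+,\ |w|\le k\},
\]
so that $\cP_0=\{0\}$. Put $\xb_k=\Pi_k\bxi$ and $\eb_k=\yb^s-\Pi_k\yb^s$. By
\eqref{eq:xi}, $\Pi_k\yb=\hat C\xb_k$. By Lemma~\ref{lem:cov}(a),
$\ub\perp\cP_k$, and $\cP_k$ is the sum of a subspace of $\cU$ and a subspace of
$\cU^\perp$. So $\Pi_k$ commutes with $\fb\mapsto\fb^s$, and
\begin{equation}\label{eq:split}
\yb^s=\hat C\xb_k^s+\eb_k,\qquad \xb_k^s\in\cP_k,\qquad
\eb_k\perp\cP_k,\qquad \eb_k\perp\cU.
\end{equation}

Since $Z_w\yb-Z_w\yb^s\in\cU$, we have
$\cV=\cP_\infty\oplus\operatorname{span}\{\ub\}$. Now
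$\yb-\eb_\infty=\yb^d+\Pi_\infty\yb^s$ lies in $\cV$, and $\eb_\infty\perp\cV$.
Hence $\eb_\infty=\eb$. Projecting $\yb$ on the two summands of $\cV$, and using
$\hat D=\cov{\yb}{\ub}Q_{\ub}^{-1}$, gives the output equation
\begin{equation}\label{eq:out}
\yb=\hat C\xb_\infty+\hat D\ub+\eb.
\end{equation}

\medskip\noindent\textbf{Step 2: the filter.}
For finite $k$, put $P_k=\cov{\xb_k^s}{\xb_k^s}$ and $Q_k=\cov{\eb_k}{\eb_k}$. We
show that these are the iterates of \eqref{eq:ric}. Clearly $P_0=0$. From
\eqref{eq:split} we get \eqref{eq:ricQ}, and also
\begin{equation}\label{eq:cross}
\cov{\xb_k}{\yb^s}=\cov{\xb_k^s}{\yb^s}=P_k\hat C^T,\qquad
\cov{\eb_k}{\yb^s}=Q_k.
\end{equation}
The difference $\eb_k-\eb$ lies in $\cP_\infty$ and is thus orthogonal to $\eb$.
So $Q_k\succeq\cov{\eb}{\eb}\succ0$, and we may define $L_{\sigma,k}$ by
\eqref{eq:ricL}. We claim that
\begin{equation}\label{eq:filter}
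\xb_{k+1}=\sum_{\sigma\in\Sigma}Z_\sigma\etab_\sigma,\qquad\text{where}\quad
\etab_\sigma=\hat A_\sigma\xb_k+\hat B_\sigma\ub+L_{\sigma,k}\eb_k.
\end{equation}
Each $\etab_\sigma$ lies in $\cP_k+\operatorname{span}\{\rb\}$, so the sum lies in
$\cP_{k+1}$. This space is spanned by the $Z_\sigma Z_w\rb$ with $\sigma\in\Sigma$
and $0\le|w|\le k$. By \eqref{eq:iso}, it therefore suffices to check that
$\cov{\etab_\sigma}{Z_w\rb}=\cov{\bxi}{Z_{w\sigma}\rb}$ for these $\sigma$ and $w$.
\begin{itemize}
\item If $w\ne\epsilon$, then $Z_w\rb\in\cP_k$ is orthogonal to $\ub$, $\eb_k$ and
$\bxi-\xb_k$. The left side is thus $\hat A_\sigma\cov{\bxi}{Z_w\rb}$, which
equals the right side by \eqref{eq:xi}.
\item If $w=\epsilon$, recall that $\ub$ is orthogonal to $\xb_k$, $\eb_k$ and
$\yb^s$. By \eqref{eq:cross}, the left side is
$[\hat B_\sigma\quad \hat A_\sigma P_k\hat C^T+L_{\sigma,k}Q_k]
=[\hat B_\sigma\ \hat G_\sigma]$, which equals the right side by \eqref{eq:xi}.
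\end{itemize}
This proves \eqref{eq:filter}. Applying $\fb\mapsto\fb^s$ to it gives
$\xb_{k+1}^s=\sum_\sigma Z_\sigma(\hat A_\sigma\xb_k^s+L_{\sigma,k}\eb_k)$. Taking
covariances, with \eqref{eq:iso} and $\xb_k^s\perp\eb_k$, gives \eqref{eq:ricP}.

\medskip\noindent\textbf{Step 3: the limit.}
The spaces $\cP_k$ increase and their union is dense in $\cP_\infty$. Hence
$\xb_k\to\xb_\infty$ and $\eb_k\to\eb$ in $\cH$. So $P_k$ converges, $Q_k$ tends
to the invertible matrix $\cov{\eb}{\eb}$, and $L_{\sigma,k}$ converges. In the
limit, \eqref{eq:filter} becomes
\[
\xb_\infty=\sum_{\sigma\in\Sigma}
Z_\sigma(\hat A_\sigma\xb_\infty+\hat B_\sigma\ub+L_\sigma\eb).
\]
Together with \eqref{eq:out}, this is \eqref{eq:state} for $\cS_{\dS}$, with state
$\xb_\infty$.

It remains to check Definition~\ref{def:slss}. Condition 1 holds by
Lemma~\ref{lem:shift}. The processes $\xb_\infty,\ub,\eb$ lie in
$\cP_\infty+\operatorname{span}\{\rb\}$, so their shifts by nonempty words lie in
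$\cP_\infty$. Both $\ub$ and $\eb$ are orthogonal to $\cP_\infty$, which gives
condition 2. Condition 3 follows from the same orthogonality, together with
$\xb_\infty\in\cP_\infty$, $\eb\perp\ub$ and the full rank assumption. Condition 4
is the Schur property noted at the start. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Parts 2 and 3.}
By Lemma~\ref{lem:cov}, $M_{\yb,\ub}$ has a dLSS realization. Let $n_*$ be the
least dimension of such a realization. By the same lemma, every sLSS realization
has dimension at least $n_*$. For any minimal realization $\dS$ of $M_{\yb,\ub}$,
Lemma~\ref{lem:filter} shows that $\cS_{\dS}$ is an sLSS realization. It is in
innovation form and has dimension $n_*$, so it is minimal.

\medskip\noindent\textbf{Part 1.}
It follows that an sLSS realization $\cS$ is minimal exactly when its dimension
is $n_*$, that is, when $\dS_{\cS}$ is minimal. By Lemma~\ref{lem:det}, this is
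equivalent to reachability and observability.

\medskip\noindent\textbf{Part 4.}
Let $\cS$ and $\tilde{\cS}$ be minimal and in innovation form. Their associated
dLSSs are minimal realizations of $M_{\yb,\ub}$. Lemma~\ref{lem:det} and
\eqref{eq:assoc} give an invertible $T$ satisfying the first four relations of
\eqref{eq:isom}. Both systems have output $\yb$ and noise $\eb$, and
$\cov{\eb}{\eb}$ is invertible. Hence \eqref{eq:covv}, applied to each system,
gives
\[
\tilde C\tilde{\cA}_w\tilde K_\sigma=C\cA_wK_\sigma
=\tilde C\tilde{\cA}_wTK_\sigma\qquad(\sigma\in\Sigma,\ w\in\Sigma^*).
\]
Since $\tilde{\cS}$ is observable, $\tilde K_\sigma=TK_\sigma$. \qed

\end{document}
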